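\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Pk}{\mathcal{P}_k(\mathcal{X}_n)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{Harmonic Lists: Near-Optimal Metric K-Medoids for Every K\\ from a Near-Linear Number of Stored Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, in any metric space on $n$ points, $n\cdot\mathrm{poly}(\log n,1/\epsilon)$ of the pairwise distances, selected by a simple random rule, determine a $(1+\epsilon)$-approximate $k$-medoids solution for every $k$ at once, with high probability. Each point keeps a list of its nearest neighbors, whose length exceeds $D$ with probability proportional to $1/D$. The lengths are drawn before the data are seen. Any $\alpha$-approximation algorithm for weighted metric $k$-median, run on the resulting sparse graph with suitable weights, gives a $(1+\epsilon)\alpha$-approximation. This yields an algorithm that reads the distance matrix once, in any order, with near-linear memory. Previous reductions with a $1+\epsilon$ loss keep at least $nk$ distances. We also prove three lower bounds. The $1/D$ tail is necessary for lists of i.i.d.\ length. Preserving the cost of all medoid sets, as coresets do, takes $\Omega(nk)$ bits. Near-linear memory is impossible when the candidate centers are separate from the data points.
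\end{abstract}

\section{Introduction}

Given $n$ points and a dissimilarity, the $k$-medoids problem asks for $k$ of the points that minimize the total dissimilarity from each point to the closest selected one. The standard solvers, PAM \citep{kaufman1990} and FasterPAM \citep{schubert2021}, work on the full $n\times n$ matrix. On large datasets this matrix is expensive to compute, and it may not fit in memory.

OneBatchPAM \citep{demathelin2025} keeps only the dissimilarities between all $n$ points and a uniform batch of $m$ points. Its authors argue that $m=\bigO(\log n)$ should suffice. This is a factor $k$ below the size of a coreset, and their explanation is that finding good medoids is an easier task than estimating the cost of every medoid set. Their theorem, however, requires $m$ to grow with the inverse square of the smallest objective gap met by the local search, which can be arbitrarily small. They also point out that a uniform batch misses small, remote clusters.

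Their proposal raises a basic question. \emph{Without any gap or balance assumption, can a near-linear number of distances, independent of $k$, stand in for the whole matrix?} If one counts the distances that are evaluated, the answer is no: any constant approximation needs $\Omega(nk)$ evaluations \citep{mettu2004}. If one counts the distances that are kept, the question was open, to our knowledge. Coresets lose a factor $1+\epsilon$, but the block of distances between a coreset and all candidates has at least $nk$ entries. Spanners of near-linear size lose a factor that is nearly logarithmic.

This paper answers the second question positively for all metrics. The single batch is replaced by batches at every scale: about $m$ points keep all their distances, about $2m$ points keep the smallest half, about $4m$ keep the smallest quarter, and so on. We call the result the \emph{harmonic lists}. With $m=\bigO(\epsilon^{-6}\log^7 n)$, they determine a $(1+\epsilon)$-approximate solution with exactly $k$ medoids, for all $k$ simultaneously, with high probability (Theorem~\ref{thm:main}). They can be collected in one pass over the matrix (Corollary~\ref{cor:stream}). For one given $k$, a variant needs only $nk\cdot\mathrm{poly}(\log n,1/\epsilon)$ evaluations (Corollary~\ref{cor:eval}). Theorem~\ref{thm:lower} shows that estimating the cost of every medoid set takes $\Omega(nk)$ bits. The factor $k$ between the two tasks, anticipated by \citet{demathelin2025}, therefore holds for memory, up to logarithmic factors.

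\section{Related Works}

\subsection{Approximation Algorithms}

For metric $k$-median with weighted clients, single-swap local search gives a $(5+\epsilon)$-approximation in polynomial time \citep{arya2004}. The ratio $2+\epsilon$ is due to \citet{cohenaddad2025}. Recent preprints report $1.95$ \citep{buhai2026} and $1+2/e+\epsilon$ \citep{openai2026}. Our result is a reduction and can be combined with any of these algorithms. Its proof uses only local search.

\subsection{Coresets and Streaming}

A coreset is a weighted subset that preserves the cost of every set of $k$ centers. In finite metrics its size is about $k\epsilon^{-2}\log n$ \citep{feldman2011,cohenaddad2021,cohenaddad2022}. Optimizing over all candidates requires $n$ distances per coreset point, while restricting the medoids to the coreset loses a factor $2$. \citet{prabhu2026} obtain a smaller size with a weaker, approximation-preserving requirement, at a loss of $4+\epsilon$ in general metrics. Our weights are a variant of sensitivity sampling \citep{langberg2010,feldman2011}. \citet{bansal2024} showed that such sampling needs fewer points on stable Euclidean instances.

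Streaming algorithms for $k$-median usually receive points and may evaluate the distance between any two stored points \citep{charikar2003}. Here the stream consists of the matrix entries, and a discarded entry is lost. A spanner \citep{thorup2005} gives an $\bigO(\log n)$-approximation in this model. We know of no earlier result with a $1+\epsilon$ loss and near-linear memory.

\subsection{Sparsification for Maximization Problems}

The closest earlier works concern maximization. \citet{lindgren2016} show that $\bigO(\frac{n}{\epsilon k}\log\frac{n}{\epsilon k})$ nearest neighbors per point preserve the optimum of the similarity version of $k$-medoids. \citet{bateni2017} obtain a near-linear sketch for maximum coverage by sampling the elements and truncating their degrees; see also \citet{mcgregor2017}. The first two analyses spend $\epsilon k$ of the $k$ choices on random ones that hit the truncated lists. We borrow this repair step, as well as the combination of sampling and truncation.

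In a submodular maximization problem, giving up $\epsilon k$ choices costs an $\epsilon$ fraction of the value. In $k$-medoids, giving up one medoid, or overlooking one point, can increase the cost by an unbounded factor. This is the main difficulty addressed here. To handle it we use the idea that two good solutions are matched center by center, apart from a set comparable in size to the number of removable centers. That idea comes from consistent and dynamic clustering \citep{fichtenberger2021,bhattacharya2025}. Finally, links of probability inversely proportional to rank appear in distance sketches \citep{cohen1997} and in social network models \citep{libennowell2005}.

\section{From One Batch to Harmonic Lists}

\subsection{Notations}

Let $\X$ be a set of $n\ge2$ unweighted points with a metric $d$. Distinct points may be at distance zero. We write $\Pk$ for the family of subsets of size $k$, and
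\[
d(x,\M)=\min_{c\in\M}d(x,c),\qquad \Lc(\M)=\sum_{x\in\X}d(x,\M),\qquad \OPT_k=\min_{\M\in\Pk}\Lc(\M).
\]
Each point $x$ orders $\X$ by increasing distance, with $x$ first and other ties broken by index. For real $D\ge1$, the set $N_D(x)$ consists of the first $\min\{n,\lceil D\rceil\}$ points in this order.

In every graph $G$ on $\X$, an edge $\{x,y\}$ has length $d(x,y)$. The shortest-path distance $d_G$ thus satisfies $d_G\ge d$. We put $\Lc_G(\M)=\sum_x d_G(x,\M)$. A word of memory holds one number, logarithms are natural unless a base is given, and $\Ot$ hides powers of $\log n$.

\subsection{Harmonic Lists}

Fix a parameter $m\ge1$. Each point $x$ draws two independent uniform numbers $u_x,v_x\in(0,1]$. It stores these numbers and its distances to the points of
\begin{equation}\label{eq:list}
N_{m/\min\{u_x,v_x\}}(x).
\end{equation}
Let $G$ be the graph that joins each point to the members of its list. The points with a complete list form a uniform batch of expected size at most about $2m$, as in OneBatchPAM. All the other lists increase the memory by only a logarithmic factor.

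Once $k$ is chosen, Algorithm~\ref{alg:weights} in Appendix~\ref{app:algo} computes weights $w_x\ge0$ from the stored data alone, in polynomial time. The objective is then replaced by
\begin{equation}\label{eq:surrogate}
\Lh(\M)=\sum_{x\in\X}w_x\,d_G(x,\M).
\end{equation}
Minimizing $\Lh$ is a weighted $k$-median problem in the metric $d_G$, with all $n$ points as candidates.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $(\X,d)$ be any metric space, $\epsilon\in(0,1]$ and $m\ge C\epsilon^{-6}\log^7 n$. With probability at least $1-1/n$, the lists have total length $\bigO(mn\log n)$ and, simultaneously for all $k\in\{1,\dots,n\}$, the weights computed for $k$ satisfy
\begin{align}
\Lc(\M)&\le(1+\epsilon)\,\Lh(\M)\quad\text{for every }\M\in\Pk,\label{eq:sound}\\
\min_{\M\in\Pk}\Lh(\M)&\le(1+\epsilon)\,\OPT_k.\label{eq:complete}
\end{align}
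\end{theorem}

\begin{proof}[Outline of the proof]
The lists defined by the $v_x$ alone preserve each optimum within a factor $\bigO(\log n)$. They provide a rough clustering and a number $s\le k$, which measures how many medoids can be removed before the cost becomes very large. The $u_x$ are then used to sample a polylogarithmic number of points per cluster, and $s$ times that number of points in proportion to their cost.

This sample preserves the true cost of every solution, because a solution of moderate cost has only $\bigO(s)$ medoids that are not small displacements of rough medoids. Inequality~\eqref{eq:sound} follows. Conversely, we remove a small fraction of $s$ medoids from an optimal solution, at little cost. Only about $s$ sampled points, up to polylogarithmic factors, then have no medoid in their list. Placing the removed medoids at random makes the total detour of these points small, which gives \eqref{eq:complete}. Appendix~\ref{app:proof} contains the full proof.
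\end{proof}

Since \eqref{eq:sound} holds for every medoid set, no solver can overfit the stored distances, whatever the number of swaps it performs.

\begin{corollary}\label{cor:stream}
One pass over the entries of a metric distance matrix, in any order, builds a summary of $\bigO(n\epsilon^{-6}\log^8 n)$ words with the following property, with probability at least $1-1/n$. For every $k$, any $\alpha$-approximation algorithm for weighted metric $k$-median, applied to the summary, returns $k$ medoids of cost at most $(1+\epsilon)\alpha\,\OPT_k$. Within the same memory, local search gives the ratio $5+\bigO(\epsilon)$ in polynomial time, and exhaustive search gives $1+\epsilon$.
\end{corollary}

\begin{proof}
The list lengths are known before the pass, so each list is maintained in a heap of fixed capacity. Apply Theorem~\ref{thm:main} with $\epsilon/3$. An $\alpha$-approximate minimizer of $\Lh$ has true cost at most $(1+\epsilon/3)^2\alpha\,\OPT_k$. Evaluating $\Lh(\M)$ takes one shortest-path computation in $G$.
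\end{proof}

Each list depends on one row of the matrix. The summary can therefore also be collected in one round of communication when the rows are held by different parties. When $k$ is known and distances are evaluated on demand, most of the matrix need not be read.

\begin{corollary}\label{cor:eval}
For a metric and one given $k$, a graph and weights satisfying \eqref{eq:sound} and \eqref{eq:complete} with probability at least $1-1/n$ can be computed in polynomial time, using in expectation $\Ot(nk\epsilon^{-2})$ distance evaluations and $\Ot(n\epsilon^{-6})$ words of memory.
\end{corollary}

The proof is in Appendix~\ref{app:eval}. Table~\ref{tab:compare} compares Theorem~\ref{thm:main} with the earlier reductions.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
\toprule
Summary & Stored distances & Loss factor & Built without $k$\\
\midrule
Full matrix & $\bigO(n^2)$ & $1$ & yes\\
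One uniform batch, $m=o(n)$ & $\bigO(mn)$ & unbounded & yes\\
Coreset and all candidates & $\Ot(nk)$ & $1+\epsilon$ & no\\
Coreset alone & $\Ot(k^2)$ & $2+\epsilon$ & no\\
Spanner & $\Ot(n)$ & $\bigO(\log n)$ & yes\\
\midrule
\textbf{Harmonic lists} & $\Ot(n)$ & $1+\epsilon$ & yes\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees in general metrics, for fixed $\epsilon$. The loss factor multiplies the approximation ratio of the solver.}
\label{tab:compare}
\end{table}

\textbf{Why not truncate the rows of an ordinary coreset?} Consider $k-2$ remote points and one large cluster that needs two medoids. Sensitivity sampling draws more than $k$ points from the large cluster. With near-linear memory, each of them can keep only about $n/k$ neighbors, and no medoid is available to repair the truncation. In this example $s\le2$. Our rule then draws only polylogarithmically many points from the large cluster, and they can keep their whole rows. When $s$ is large, more points must be drawn and their lists are shorter, but proportionally more medoids are available for the repair.

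\section{Discussion and Limitations}

The next theorem, proved in Appendix~\ref{app:lower}, shows that three features of Theorem~\ref{thm:main} are unavoidable.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose each point $x$ stores its distances to $N_{\lambda_x}(x)$, where the integers $\lambda_x\ge1$ are i.i.d.\ and independent of $d$. Suppose that, for some finite $\alpha$ and every metric, a procedure reading these lists finds an $\alpha$-approximation for $k=3$ with probability at least $5/6$. Then $\mathbb{P}(\lambda_x>D)\ge1/(8D)$ for every integer $1\le D\le n/5$.
\item[(b)] Let $k\le n/4$. A summary that, for every metric and with probability at least $1/2$, gives $\Lc(\M)$ within a factor $1\pm1/128$ for all $\M\in\Pk$ needs $\Omega(nk)$ bits.
\item[(c)] Suppose the $n$ points are divided into clients, which pay, and facilities, which may be opened. When $k$ is part of the input, a one-pass algorithm on the distance matrix that finds a $k$-median solution of ratio below $3/2$ with probability at least $2/3$ needs $\Omega(n^{3/2})$ bits.
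\end{enumerate}
\end{theorem}

\textbf{Imbalanced datasets and the law of the list lengths.} Part (a) forces an expected total length of $\Omega(n\log n)$, and the tail of \eqref{eq:list} is within a factor $\bigO(m)$ of the smallest possible at every scale. It also shows that a single uniform batch, or a nearest-neighbor graph of fixed degree, needs $\Omega(n^2)$ entries for any finite ratio. Using both together needs $\Omega(n^{3/2})$.

\textbf{Comparison to coresets.} By part (b), no summary of near-linear size can be accurate on all medoid sets when $k$ is large. The objective $\Lh$ avoids this bound because it may greatly overestimate some solutions. It only has to be accurate on one near-optimal solution.

\textbf{Medoids versus facilities.} Part (c) shows that the result is specific to $k$-medoids. Our proof uses the fact that every candidate also pays. If a list is filled with points that are badly served, these points account for a noticeable part of the objective.

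\textbf{Limitations.} The triangle inequality is required. The exponents and constants in Theorem~\ref{thm:main} are large, so the bound is asymptotic and does not indicate a practical value of $m$. We report no experiments. Building the lists for all $k$ takes $\Theta(n^2)$ evaluations in a general metric. The saving concerns what is stored or transmitted, and it matters when distances are costly or impossible to recompute.

\section{Conclusion and Perspectives}

In any metric, nearest-neighbor lists of polylogarithmic average length suffice to find near-optimal medoids for every $k$, provided that the lengths have a harmonic tail. The optimal dependence on $\epsilon$ and $\log n$ remains open. In particular, we do not know whether $\bigO(n\log n)$ distances suffice for fixed $\epsilon$. It would also be useful to know whether the decoding can run in near-linear time, and how the lists perform with small $m$ on real data.

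\appendix

\section{Algorithm}\label{app:algo}

Put $\ell=\lceil\log_2 n\rceil$. In Theorem~\ref{thm:main}, Algorithm~\ref{alg:weights} is run with $\beta=18(2\ell+1)$ and with the subgraph $G_0\subseteq G$ that joins each $x$ to $N_{m/v_x}(x)$. Line~2 uses the deterministic local search of \citet{arya2004}, which returns a $6$-approximation in polynomial time in any metric. If $G_0$ is disconnected the algorithm fails; this does not happen under the hypothesis of Proposition~\ref{prop:core} below.

\begin{algorithm}[H]
\caption{Weights for $k$ medoids}\label{alg:weights}
\begin{algorithmic}[1]
\STATE \textbf{Inputs}: graph $G_0$, numbers $(u_x)$, parameters $k,\epsilon,\beta$.
\STATE For $1\le j\le k$, compute a $6$-approximate set $A_j$ of $j$ medoids for the metric $d_{G_0}$, and put $U_j=\Lc_{G_0}(A_j)$. Put $U_0=+\infty$, $A=A_k$ and $U=U_k$.
\STATE If $U=0$, return $w_x=1$ for all $x$.
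\STATE Assign each $x$ to a $d_{G_0}$-nearest $a(x)\in A$, each point of $A$ being assigned to itself.
\STATE Put $g_x=d_{G_0}(x,a(x))$, $X_a=\{x:a(x)=a\}$ and $n_a=|X_a|$.
\STATE Put $\eta=\epsilon/(200\beta)$, $\tau=60\eta^{-2}\log n$, $\Gamma=11U/(\epsilon\eta)$ and $\Lambda=2\beta\Gamma$.
\STATE Let $s$ be the smallest integer in $\{1,\dots,k\}$ with $U_{k-s}>\Lambda$.
\STATE Put $p_x=\min\{1,\ \tau(s g_x/U+1/n_{a(x)})\}$.
\STATE Return $w_x=1/p_x$ if $u_x\le p_x$, and $w_x=0$ otherwise.
\end{algorithmic}
\end{algorithm}

We call $x$ \emph{sampled} if $u_x\le p_x$, and we write $N(x)=N_{m/p_x}(x)$. By \eqref{eq:list}, the list of a sampled point $x$ contains $N(x)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For each $j$, fix in advance an optimal set $O_j$ of $j$ medoids. We use the following form of Chernoff's bound: if $Z$ is a sum of independent $[0,1]$-valued variables and $t\ge6\,\mathbb{E}Z$, then $\mathbb{P}(Z\ge t)\le2^{-t}$. The theorem follows from two statements.

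\begin{lemma}\label{lem:coarse}
Let $G_0$ join each $x$ to $N_{m/v_x}(x)$. For any fixed nonempty $\M\subseteq\X$, with probability at least $1-n^2\ell\,e^{-m/(2\ell+2)}$, we have $\Lc_{G_0}(\M)\le3(2\ell+1)\Lc(\M)$.
\end{lemma}

\begin{proposition}\label{prop:core}
Fix $k$, $\beta\ge1$ and any graph $G_0$ such that $\Lc_{G_0}(O_j)\le(\beta/6)\OPT_j$ for $1\le j\le k$. Run Algorithm~\ref{alg:weights} with independent uniform $u_x$, and suppose that
\begin{equation}\label{eq:m}
m\ge10^6\beta^2\epsilon^{-2}\eta^{-4}\log n .
\end{equation}
With probability at least $1-n^{-9}$, inequalities \eqref{eq:sound} and \eqref{eq:complete} hold for every graph $G$ that contains $G_0$ and joins each sampled $x$ to $N(x)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A list has length greater than an integer $D\ge1$ with probability at most $2m/D$. Its expected length is thus at most $\mu=1+2m(1+\log n)$. The lengths are independent and at most $n$, so their sum exceeds $6n\mu$ with probability at most $2^{-m}$.

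Apply Lemma~\ref{lem:coarse} to $O_1,\dots,O_n$. Except with probability $n^3\ell\,e^{-m/(2\ell+2)}$, the hypothesis of Proposition~\ref{prop:core} holds for all $k$ with $\beta=18(2\ell+1)$. The right side of \eqref{eq:m} is $\bigO(\beta^6\epsilon^{-6}\log n)=\bigO(\epsilon^{-6}\log^7n)$. Condition on the $v_x$, which are independent of the $u_x$, and apply the proposition to each $k$. For $C$ large enough, the total failure probability is below $1/n$.
\end{proof}

\subsection{A Logarithmic Approximation}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Fix $r\ge0$ and let $F=\{x:d(x,\M)>r\}$. For $0\le i\le\ell$, put
\[
S_i(x)=\{y\in N_{2^i}(x):d(x,y)\le r\}.
\]
This set contains $x$. If $x\notin F$ and $S_i(x)\cap\M=\emptyset$, then a nearest medoid of $x$ lies within distance $r$ and comes after all of $N_{2^i}(x)$ in the order of $x$. In that case $|S_i(x)|=2^i$.

We define deterministic sets $Z_\ell\subseteq\dots\subseteq Z_0$, starting from $Z_\ell=F$. Given $Z_{i+1}$, call $x'$ an \emph{$i$-partner} of $x$ if $x'\notin Z_{i+1}$ and $S_i(x')\cap S_i(x)\ne\emptyset$. Let $Y_i$ be the set of points $x\notin Z_{i+1}$ that satisfy $S_i(x)\cap\M=\emptyset$ and have fewer than $2^i/(\ell+1)$ $i$-partners. Put $Z_i=Z_{i+1}\cup Y_i$.

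To bound $|Y_i|$, take a maximal $Q\subseteq Y_i$ whose sets $S_i(q)$, $q\in Q$, are pairwise disjoint. Every point of $Y_i$ is an $i$-partner of some $q\in Q$, so $|Y_i|\le|Q|2^i/(\ell+1)$. Every point of $S_i(q)\setminus Z_{i+1}$ is an $i$-partner of $q$, so $S_i(q)$ contains at least $2^i\ell/(\ell+1)$ points of $Z_{i+1}$. By disjointness, $|Z_{i+1}|\ge\ell|Y_i|$. Hence
\[
|Z_0|\le(1+1/\ell)^\ell|F|\le3|F|.
\]

Say that $x$ \emph{has level $i$} if $v_x\le m2^{-i}$. Such a point is joined in $G_0$ to all of $N_{2^i}(x)$, and it also has every lower level. Every point has level $0$. Let $i<\ell$, $x\notin Z_i$ and $S_i(x)\cap\M=\emptyset$. Then $x$ has at least $2^i/(\ell+1)$ $i$-partners, and the probability that none has level $i+1$ is at most $e^{-m/(2\ell+2)}$. Suppose that this failure occurs for none of the at most $n\ell$ pairs $(x,i)$.

We claim that every $x\notin Z_i$ of level $i$ satisfies $d_{G_0}(x,\M)\le(2(\ell-i)+1)r$. This is clear if $S_i(x)$ meets $\M$, which is always the case for $i=\ell$. Otherwise, take an $i$-partner $x'$ of level $i+1$ and a point $y\in S_i(x)\cap S_i(x')$. Going through $y$ shows that $d_{G_0}(x,x')\le2r$, and the claim follows by downward induction on $i$. For $i=0$ it gives
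\begin{equation}\label{eq:tail}
|\{x:d_{G_0}(x,\M)>(2\ell+1)r\}|\le3\,|\{x:d(x,\M)>r\}|.
\end{equation}

Take a union bound over the at most $n$ values $r=d(x,\M)$, which include $0$. Inequality~\eqref{eq:tail} then holds for every $r\ge0$, by rounding $r$ down to one of these values. Integrating over $r$ proves the lemma.
\end{proof}

\subsection{Removable Medoids}

The rest of this appendix proves Proposition~\ref{prop:core}. Its hypothesis for $j=1$ implies that $G_0$ is connected, and for all $1\le j\le k$ it gives
\begin{equation}\label{eq:U}
\OPT_j\le U_j\le\beta\,\OPT_j .
\end{equation}
If $U=0$, then $\Lh=\Lc_G\ge\Lc$ and $\Lh(A)=0$, so there is nothing to prove. Assume $U>0$. Note that $\sum_xg_x=U$, that $d(x,a(x))\le g_x$, and that $\Gamma\ge24U$. For any nonempty $\M$, the triangle inequality gives
\begin{equation}\label{eq:P}
\sum_{a\in A}n_a\,d(a,\M)\le U+\Lc(\M).
\end{equation}

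For $a\in A$, define its separation, its ball and its core by
\[
\delta_a=d(a,A\setminus\{a\}),\qquad B_a=\{y:d(y,a)<\delta_a/2\},\qquad C_a=\{x\in X_a:g_x<\delta_a/8\},
\]
with $\delta_a=+\infty$ if $k=1$. The balls are pairwise disjoint. These objects use the true metric and appear only in the analysis.

\begin{lemma}\label{lem:few}
If $T\subseteq A$ and $\sum_{a\in T}n_a\delta_a\le\Gamma$, then $|T|<2s$.
\end{lemma}

\begin{proof}
Suppose that $|T|\ge2s$, so that $k\ge2$. In a minimum spanning tree of $(A,d)$, each $a$ has an incident edge of length $\delta_a$. Color this tree properly with two colors, and choose a set $T'\subseteq T$ of $s$ points of the same color. Each $a\in T'$ is at distance $\delta_a$ from the nonempty set $A\setminus T'$. Therefore
\[
\OPT_{k-s}\le\Lc(A\setminus T')\le U+\Gamma\le2\Gamma .
\]
By \eqref{eq:U}, $U_{k-s}\le\Lambda$, which contradicts the choice of $s$.
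\end{proof}

Define
\[
f=\lfloor(s-1)\eta U/\Lambda\rfloor,\qquad O'=O_{k-f}.
\]
We have $0\le f\le s-1\le k-1$. The next lemma uses the standard projection of one solution onto another \citep{chrobak2006}.

\begin{lemma}\label{lem:free}
We have $\Lc(O')\le\OPT_k+2\eta U\le2\,\OPT_k$ and $s/(f+1)\le44\beta/(\epsilon\eta^2)$.
\end{lemma}

\begin{proof}
We have $2\eta U\le\OPT_k$ by \eqref{eq:U}. The other claims are immediate if $s=1$, so let $s\ge2$ and $j=k-s+1$. The minimality of $s$ gives $\OPT_j\le U_j\le\Lambda$.

Choose $Q\subseteq O_k$ of size $j$ that contains, for each point of $O_j$, a nearest point of $O_k$. If $b\in O_j$ is nearest to $x$, then
\[
d(x,Q)\le d(x,b)+d(b,O_k)\le d(x,O_k)+2d(x,O_j).
\]
Remove from $O_k$ a uniformly random set of $f$ of the $s-1$ points of $O_k\setminus Q$. A point $x$ loses its nearest medoid with probability at most $f/(s-1)$, and its cost then rises by at most $2d(x,O_j)$. The expected increase is at most $2f\Lambda/(s-1)\le2\eta U$, which bounds $\OPT_{k-f}-\OPT_k$.

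Finally, $f+1\ge s\eta U/(2\Lambda)$ and $\Lambda/U=22\beta/(\epsilon\eta)$.
\end{proof}

\subsection{Few Lists Miss the Medoids}

Call $x$ \emph{blind} if $N(x)\cap O'=\emptyset$. This property does not depend on the $u_x$. If $x$ is blind, then $N(x)\ne\X$, so
\begin{equation}\label{eq:blind}
|N(x)|\ge m/p_x,\qquad\text{and}\qquad d(x,y)\le d(x,O')\ \text{ for all }y\in N(x).
\end{equation}

\begin{lemma}\label{lem:blind}
$\sum_{x\text{ blind}}p_x\le14\tau s$.
\end{lemma}

\begin{proof}
Consider the following subsets of $A$:
\[
T_1=\{a:d(a,O')\ge\delta_a/8\},\quad
T_2=\{a:n_a\delta_a\le8U/s\},\quad
T_3=\{a:|B_a\setminus X_a|\ge n_a\}.
\]
Each has fewer than $2s$ elements, by Lemma~\ref{lem:few} and the following bounds.
\begin{itemize}
\item For $T_1$, inequality \eqref{eq:P} and $\Lc(O')\le2U$ give $\sum_{a\in T_1}n_a\delta_a\le24U$.
\item For $T_2$, any $2s$ of its elements would have $\sum n_a\delta_a\le16U$.
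\item For $T_3$, each $y\in B_a\setminus X_a$ has $g_y\ge d(y,a(y))\ge\delta_a/2$. Since the balls are disjoint, $\sum_{a\in T_3}n_a\delta_a\le2U$.
\end{itemize}

The points with $sg_x/U\ge1/n_{a(x)}$ have $p_x\le2\tau sg_x/U$, so they contribute at most $2\tau s$ in total. Let $x$ be any other blind point, and $a=a(x)$. Then $p_x\le2\tau/n_a$. We show that $a\in T_1\cup T_2\cup T_3$.

Suppose that $a\notin T_1\cup T_2$. Then $g_x<U/(sn_a)<\delta_a/8$ and $d(x,O')<\delta_a/4$. By \eqref{eq:blind}, we get $N(x)\subseteq B_a$ and $|N(x)|\ge mn_a/(2\tau)\ge2n_a$, since \eqref{eq:m} implies $m\ge4\tau$. Hence $a\in T_3$.

These remaining blind points thus lie in fewer than $6s$ clusters, each of which contributes at most $2\tau$.
\end{proof}

\subsection{Concentration}

Let $\phi:\X\to\mathbb{R}$ be a fixed function. Suppose that $|\phi(x)|\le b_x$, that $\sum_xb_x\le K$ with $K>0$, and that $p_x\ge\min\{1,tb_x/K\}$ for all $x$. The variables $(w_x-1)\phi(x)$ are independent and centered, and they vanish when $p_x=1$. The others are bounded by $K/t$ and have total variance at most $K^2/t$. Bernstein's inequality gives
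\begin{equation}\label{eq:bern}
\mathbb{P}\Big(\Big|\sum_x(w_x-1)\phi(x)\Big|>\eta K\Big)\le2e^{-\eta^2t/3}.
\end{equation}

For nonempty $\M$, put $\psi_\M(x)=d(x,\M)-d(a(x),\M)$, so that $|\psi_\M(x)|\le g_x$. Consider the following events.
\begin{itemize}
\item[(E1)] $|\sum_{x\in X_a}(w_x-1)|\le\eta n_a$ for all $a\in A$.
\item[(E2)] $|\sum_{x\in C_a}(w_x-1)(d(x,c)-d(x,a))|\le\eta n_a\,d(a,c)$ for all $a\in A$ and $c\in\X$.
\item[(E3)] $\sum_xw_xg_x\le2U$.
\item[(E4)] $|\sum_x(w_x-1)\psi_\M(x)|\le\eta U$ for $\M=O'$ and for all $\M\in\Pk$ with $|\M\setminus A|\le4s$.
\item[(E5)] At most $84\tau s$ blind points are sampled.
\end{itemize}
For (E1) and (E2), apply \eqref{eq:bern} with $t=\tau$; the case $d(a,c)=0$ is trivial. There are at most $n+n^2$ inequalities, and each fails with probability at most $2n^{-20}$. For (E3) and (E4), take $b_x=g_x$, $K=U$ and $t=\tau s$. At most $n^{8s}$ sets are within $4s$ swaps of $A$, so there are at most $n^{8s}+2$ inequalities, and each fails with probability at most $2n^{-20s}$. By Lemma~\ref{lem:blind} and Chernoff's bound, (E5) fails with probability at most $2^{-84\tau s}$. The total is below $n^{-9}$. From now on, we assume that all five events hold.

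Let $\Lc_w(\M)=\sum_xw_x\,d(x,\M)$ be the weighted cost in the true metric. Writing $d(x,\M)=d(a(x),\M)+\psi_\M(x)$ and using (E1) and \eqref{eq:P}, we obtain
\begin{equation}\label{eq:split}
|\Lc_w(\M)-\Lc(\M)|\le\eta\big(U+\Lc(\M)\big)+\Big|\sum_x(w_x-1)\psi_\M(x)\Big|.
\end{equation}

\subsection{No Solution Is Underestimated}

\begin{lemma}\label{lem:coreset}
For all $\M\in\Pk$, we have $|\Lc_w(\M)-\Lc(\M)|\le(\epsilon/2)\Lc(\M)$.
\end{lemma}

\begin{proof}
By (E3), the last term of \eqref{eq:split} is at most $3U$. If $\Lc(\M)>10U/\epsilon$, the error is thus at most $\eta\Lc(\M)+4U\le(\epsilon/2)\Lc(\M)$. Assume now that $\Lc(\M)\le10U/\epsilon$, and put $V=U+\Lc(\M)\le11U/\epsilon$.

\emph{Matching $\M$ with $A$.} Let $T=\{a\in A:d(a,\M)\ge\eta\delta_a\}$. By \eqref{eq:P}, $\sum_{a\in T}n_a\delta_a\le V/\eta\le\Gamma$, so $|T|<2s$. For $a\notin T$, the ball $B_a$ contains a point of $\M$. Call $a\notin T$ \emph{regular} if $B_a$ contains exactly one point of $\M$, and denote this point by $c_a$. Then
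\[
d(a,c_a)=d(a,\M)<\eta\delta_a .
\]
The balls are disjoint and $|\M|=|A|$, so at most $|T|$ of the balls $B_a$ with $a\notin T$ contain two or more points of $\M$. Hence all but at most $4s$ points of $A$ are regular. Let $\Mt$ be obtained from $\M$ by replacing $c_a$ with $a$ for each regular $a$. It has $k$ points and $|\Mt\setminus A|\le4s$, so (E4) applies to it.

\emph{Comparing $\M$ with $\Mt$.} Let $a$ be regular and $x\in C_a$. Both $a$ and $c_a$ are within $\delta_a/4$ of $x$, while all points outside $B_a$ are farther than $3\delta_a/8$. Therefore $d(x,\M)=d(x,c_a)$ and $d(x,\Mt)=d(x,a)$.

Now let $x$ lie in no regular core, and let $a$ be regular. If $a(x)=a$, then $\delta_a\le8g_x$. Otherwise, $\delta_a\le d(a,a(x))\le d(x,a)+g_x$. In both cases,
\[
|d(x,c_a)-d(x,a)|\le\eta\delta_a\le\eta\big(8g_x+d(x,a)\big).
\]
Taking minima over the medoids gives $|d(x,\M)-d(x,\Mt)|\le\eta(8g_x+d(x,\Mt))$.

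For all $x$, we can thus write
\begin{equation}\label{eq:decomp}
d(x,\M)=d(x,\Mt)+\Delta(x)+\xi(x),\qquad|\xi(x)|\le\eta\big(8g_x+d(x,\Mt)\big),
\end{equation}
where $\Delta(x)=d(x,c_a)-d(x,a)$ on each regular core $C_a$, and $\Delta(x)=0$ elsewhere.

\emph{Summing the errors.} By \eqref{eq:P}, $\sum_x|\Delta(x)|\le\sum_{a\text{ regular}}n_a\,d(a,c_a)\le V$. Summing \eqref{eq:decomp} over $x$ gives
\[
(1-\eta)\Lc(\Mt)\le\Lc(\M)+V+8\eta U\le2V,
\]
so $\Lc(\Mt)\le3V$. By \eqref{eq:split} and (E4), $|\Lc_w(\Mt)-\Lc(\Mt)|\le5\eta V$, and in particular $\Lc_w(\Mt)\le4V$. By (E2), $|\sum_x(w_x-1)\Delta(x)|\le\eta V$. By (E3),
\[
\sum_x(w_x+1)|\xi(x)|\le\eta(24U+4V+3V)\le31\eta V .
\]
The total error is at most $37\eta V$. Since $U\le\beta\,\OPT_k\le\beta\Lc(\M)$, this is at most $74\eta\beta\Lc(\M)\le(\epsilon/2)\Lc(\M)$.
\end{proof}

As $d_G\ge d$, we have $\Lh(\M)\ge\Lc_w(\M)\ge(1-\epsilon/2)\Lc(\M)$. This proves \eqref{eq:sound}.

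\subsection{One Good Solution Survives}

By \eqref{eq:split}, (E4) and Lemma~\ref{lem:free},
\begin{equation}\label{eq:Oprime}
\Lc_w(O')\le\Lc(O')+4\eta U\le\OPT_k+6\eta U\le(1+\epsilon/2)\OPT_k .
\end{equation}
Put $h(y)=d_{G_0}(y,O')$ and $H=\sum_yh(y)$. The hypothesis of the proposition and Lemma~\ref{lem:free} give $0<\OPT_k\le H\le2\beta\,\OPT_k$.

Keep the sample fixed. Draw $f$ points independently, choosing $y$ with probability $h(y)/H$, and let $R$ be the set of points drawn. It is empty if $f=0$. Consider a sampled point $x$, and recall that $G$ joins $x$ to $N(x)$.

If $x$ is not blind, then $N(x)$ contains a nearest point of $O'$, so $d_G(x,O')=d(x,O')$.

If $x$ is blind, put $\theta=\sum_{y\in N(x)}h(y)/H$. When $R$ meets $N(x)$, \eqref{eq:blind} gives $d_G(x,R)\le d(x,O')$. The set $R$ misses $N(x)$ with probability $(1-\theta)^f$. In that case, we go through the point of $N(x)$ with the smallest value of $h$:
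\[
d_G(x,O')\le d(x,O')+\frac{\theta H}{|N(x)|}\le d(x,O')+\frac{\theta Hp_x}{m}.
\]
Since $w_xp_x=1$ and $\theta(1-\theta)^f\le1/(f+1)$, it follows that
\[
\mathbb{E}_R\big[w_x\,d_G(x,O'\cup R)\big]\le w_x\,d(x,O')+\frac{H}{(f+1)m}.
\]

Sum over the sampled points. By (E5), Lemma~\ref{lem:free} and \eqref{eq:m},
\[
\mathbb{E}_R\,\Lh(O'\cup R)-\Lc_w(O')\le\frac{84\tau s\cdot2\beta\,\OPT_k}{(f+1)m}\le\frac{7392\,\beta^2\tau}{\epsilon\eta^2m}\,\OPT_k\le\frac{\epsilon}{2}\,\OPT_k .
\]
Together with \eqref{eq:Oprime}, this shows that some choice of $R$ has $\Lh(O'\cup R)\le(1+\epsilon)\OPT_k$. The set $O'\cup R$ has at most $k$ points, and completing it to $k$ points does not increase $\Lh$. This proves \eqref{eq:complete} and Proposition~\ref{prop:core}. \qed

\section{Proof of Corollary~\ref{cor:eval}}\label{app:eval}

We build a different graph $G_0$, using two published results.
\begin{itemize}
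\item Choose a first center uniformly, and each of $k-1$ further centers with probability proportional to its distance to the previous ones. This takes $\bigO(nk)$ evaluations and $\bigO(n)$ memory, and the expected cost is $\bigO(\log 2k)\OPT_k$ \citep[Theorem~5.1]{arthur2007}. For unsquared distances, their proof uses only the triangle inequality.
\item For a metric on $k$ points and an integer $t\ge1$, the construction of \citet{thorup2005} gives a graph with $\bigO(tk^{1+1/t})$ expected edges that stretches distances by at most $2t-1$. The edges chosen by a point are determined by its row of the matrix and by random levels drawn in advance.
\end{itemize}

Let $A'$ be the best of $3\ell$ runs of the first procedure. By Markov's inequality, $\Lc(A')=\bigO(\log n)\OPT_k$ with probability at least $1-n^{-3}$. Let $\pi(x)$ be a nearest point of $A'$ to $x$. Let $G_0$ consist of the edges $\{x,\pi(x)\}$ and of the Thorup--Zwick graph on $A'$ with $t=\ell$, built one row at a time.

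For any points $x$ and $o$, put $\rho=d(x,\pi(x))+d(x,o)$. Then $d(o,\pi(o))\le\rho$ and $d(\pi(x),\pi(o))\le2\rho$, so $d_{G_0}(x,o)\le4\ell\rho$. For $j\le k$, it follows that
\[
\Lc_{G_0}(O_j)\le4\ell\big(\Lc(A')+\OPT_j\big)=\bigO(\log^2n)\,\OPT_j .
\]
Proposition~\ref{prop:core} therefore applies with $\beta=\bigO(\log^2n)$, $\tau=\Ot(\epsilon^{-2})$ and $m=\Ot(\epsilon^{-6})$.

Algorithm~\ref{alg:weights} evaluates no distance. For each sampled $x$, we compute its row and keep only $N(x)$. The expected number of sampled points is $\sum_xp_x\le\tau(s+k)\le2\tau k$, which gives the bound on evaluations. The expected number of entries kept is at most $\sum_xp_x\lceil m/p_x\rceil\le n(m+1)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).} Take four groups of $D$ points and a fifth group with the remaining $n-4D\ge D$ points. Distances within a group are $0$. Split the first four groups into two pairs, uniformly among the three possibilities. Paired groups are at distance $1$, and all other distances equal $2\alpha+1$. This is a metric, and $\OPT_3\le2D$. An $\alpha$-approximation must place one medoid in the fifth group and one in each pair. A fixed set of three medoids does so for at most two of the three pairings.

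Let $\mathcal{E}$ be the event that all $4D$ points of the first four groups have $\lambda_x\le D$. On $\mathcal{E}$, the lists do not depend on the pairing, so the procedure fails with probability at least $\mathbb{P}(\mathcal{E})/3$. Hence
\[
1-4D\,\mathbb{P}(\lambda_x>D)\le\mathbb{P}(\mathcal{E})\le1/2 ,
\]
which is the claim.

\paragraph{Part (b).} We use a reconstruction argument in the style of \citet{dinur2003} and \citet{liberty2016}. Take $k$ groups of $b=\lfloor n/(2k)\rfloor\ge n/(4k)$ coinciding points, and a padding group of $k$ coinciding points. Call the other $\nu\ge n/4$ points candidates. Given $z\in\{0,1\}^{\nu\times k}$, put candidate $c$ at distance $1+z_{ci}$ from group $i$ and at distance $1$ from the other candidates. All remaining distances are $2$. Since the nonzero distances lie in $\{1,2\}$, this is a metric.

For a candidate $c$ and a nonempty $S\subseteq\{1,\dots,k\}$, let $\M$ consist of $c$, one point of each group outside $S$, and $|S|-1$ padding points. Then $|\M|=k$, and $\Lc(\M)$ equals $b\sum_{i\in S}z_{ci}$ plus a term that does not depend on $z$. As $\Lc(\M)\le2n$, an accurate summary determines $\sum_{i\in S}z_{ci}$ within $2n/(128b)\le k/16$.

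Suppose that one summary is accurate for both $z$ and $z'$. Taking $S=\{i:z_{ci}>z'_{ci}\}$ and $S=\{i:z_{ci}<z'_{ci}\}$ shows that $z$ and $z'$ differ in at most $k/4$ entries of each row. By the entropy bound on Hamming balls, one summary is accurate for at most $2^{0.82\nu k}$ matrices. For some fixing of the random bits, the scheme succeeds on half of all matrices. It then uses at least $2^{0.18\nu k-1}$ distinct summaries.

\paragraph{Part (c).} We reduce from the index problem. Alice holds a bit string and sends one message to Bob, who must output the bit at a position known only to him. Success probability $2/3$ requires a message of length linear in that of the string \citep{kremer1999}.

Take a projective plane with $\nu$ points, $\nu$ lines and $\Theta(\nu^{3/2})$ incidences. Alice holds a bit $z_{py}$ for each point $p$ on each line $y$. There are two clients $p$ and $\bar p$ per point. There are two facilities $y^0$ and $y^1$ per line, and one further facility per client, called its twin. Thus $n=6\nu$. Put $k=2\nu-1$.

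For each incidence $p\in y$, the client $p$ and its twin are at distance $1$ from $y^{z_{py}}$. The client $\bar p$ and its twin are at distance $1$ from both $y^0$ and $y^1$. All other distances are $2$, except those between a client and its own twin, which Bob chooses. Alice streams all the entries that she knows and sends the memory state.

To learn $z_{py}$, Bob picks a point $q\ne p$ on $y$. He puts $p$ and $\bar q$ at distance $2$ from their twins, and every other client at distance $0$ from its twin. A client and its twin have the same distances to all other points, so the result is a metric.

Opening $y^{z_{py}}$ and the $2\nu-2$ twins at distance $0$ costs $2$. Costs are integers, so a solution of ratio below $3/2$ costs at most $2$. The clients $p$ and $\bar q$ pay at least $1$ each, so every other client has its twin open. The one remaining facility is at distance $1$ from both $p$ and $\bar q$. Since $y$ is the only line through $p$ and $q$, this facility is $y^{z_{py}}$, which reveals the bit. \qed

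\end{document}
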